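# The Bethe–Zeta Formula on the Closed Local Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Watanabe and Fukumizu expresses the Hessian determinant of the Bethe free energy by a graph zeta function in the interior of the local polytope. We extend it to every point of the closed polytope, for all factor graphs and finite alphabets. In general the reciprocal zeta function vanishes at such a point. We determine its exact order of vanishing and its leading term, which involves two new factors: a regulator and the order of a torsion group. The interior formula and Hashimoto's spanning tree formula are both special cases. For models with hard constraints, we derive a positive definiteness condition and the asymptotic mean of the partition function of a random cover. We also prove that short cycles account for all of its variance whenever the second moment has a unique, nondegenerate optimum at the independent coupling.

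## 1 Introduction

Belief propagation [1] computes marginals exactly on trees, and its loopy version (LBP) is a standard approximation on graphs with cycles. The fixed points of LBP are stationary points of the Bethe free energy $F$ [2]. For binary pairwise models, Watanabe and Fukumizu [3] proved that $\det\nabla^2F$, multiplied by an explicit positive factor, is the reciprocal of the edge zeta function. They later extended this to exponential families on factor graphs [4].

These formulas concern the interior of the local polytope, and their proofs need an invertible covariance matrix at each factor. Models with hard constraints, such as matchings and codes, live on boundary faces, where this matrix can be singular. There the formula can fail: $\zeta^{-1}$ may vanish although the Hessian along the face is positive definite. Even in the interior, the formula says only $0=0$ when the Hessian is singular.

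This paper gives a formula without either restriction. The consistency equations of a face form an integer matrix. Let $r$ be the rank of its cokernel, $\tau$ the order of the torsion subgroup, and $s$ the nullity of the Hessian along the face. We prove that $\zeta^{-1}$ vanishes to order exactly $r+s$, and we compute the leading term. If all weights are multiplied by one variable $z$, the result specializes to
$$
\lim_{z\to1}\frac{\zeta(z)^{-1}}{(1-z)^{r}}=\tau^2\,R\,\det(\nabla^2F)\prod_{\alpha}\prod_{x_\alpha}b_\alpha(x_\alpha)\prod_i\prod_{x_i}b_i(x_i)^{1-d_i}.
$$
Here the products run over nonzero entries, and $R$ is the Gram determinant of a lattice of gauge transformations. In the interior, $r=0$ and $\tau=R=1$, which gives the formula of [3] and the multinomial case of [4]. At the point of perfect correlation it gives Hashimoto's theorem [5], which [3] uses as a separate tool.

Our first application extends the positive definiteness and stability conditions of [3, 4] to all faces.

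The second is the mean partition function of a random $n$-cover. Mori and Tanaka [6] found the prefactor $\sqrt\zeta$. We show that hard constraints require the further factor $\tau\sqrt{R}\,(2\pi n)^{r/2}$, with $\zeta$ replaced by the coefficient of its pole.

The third is the limit distribution of that partition function. The small subgraph conditioning method [7, 8] requires the second moment to agree with a series over cycles. This agreement has been established for classes of models on other random graphs [9, 10, 11], and for particular models on random covers [12, 13]. We prove it for every model on a random cover, with arbitrary hard constraints, once the second moment optimization has the expected solution.

## 2 The Bethe free energy on a face of the local polytope

Let $G=(V,\mathcal F)$ be a finite factor graph. We write $i\in\alpha$ if the variable $i$ belongs to the factor $\alpha$, and $d_i\ge1$ for the number of factors containing $i$. Each $x_i$ ranges over a finite set. A *model* is a family of functions $\psi_\alpha(x_\alpha)\ge0$. The weight of a configuration is $\prod_\alpha\psi_\alpha(x_\alpha)$, and the partition function is the sum of the weights.

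The *closed local polytope* $\bar L$ consists of the families $b=\{b_\alpha,b_i\}$ of probability distributions in which $b_i$ is a marginal of $b_\alpha$ whenever $i\in\alpha$. Let $\nu$ range over $V\cup\mathcal F$, and put $c_\alpha=1$ and $c_i=1-d_i$. The Bethe free energy is
$$
F(b)=-\sum_\alpha\sum_{x_\alpha}b_\alpha\log\psi_\alpha+\sum_\nu c_\nu\sum_{x_\nu}b_\nu\log b_\nu .
$$
It is finite and continuous on the face $L_\psi$ where $b_\alpha$ vanishes at all zeros of $\psi_\alpha$.

Fix any $b\in\bar L$, and let $S_\nu$ be the support of $b_\nu$. The *face of $b$* consists of the points of $\bar L$ with supports contained in the $S_\nu$. Put
$$
\Pi(b):=\prod_\nu\prod_{x\in S_\nu}b_\nu(x)^{c_\nu}.
$$

Let $X_\nu$ be the space of real functions on $S_\nu$ with $b_\nu$-mean zero, with inner product $\mathrm E_{b_\nu}[ff']$. We identify $f\in X_\nu$ with the perturbation $b_\nu f$ of $b_\nu$. Define
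$$
X:=\bigoplus_\nu X_\nu,\qquad W:=\bigoplus_{(\alpha,i):\,i\in\alpha}X_i,\qquad
\partial:X\to W,\quad(\partial f)_{\alpha i}:=\mathrm E_{b_\alpha}[f_\alpha\mid x_i]-f_i .
$$
The adjoint is given by $(\partial^*g)_\alpha=\sum_{i\in\alpha}g_{\alpha i}(x_i)$ and $(\partial^*g)_i=-\sum_{\alpha\ni i}g_{\alpha i}$. The tangent space of the face is $T:=\ker\partial$. The Hessian along the face is independent of $\psi$ and equals
$$
\nabla^2F(f,f')=\langle f,Cf'\rangle\quad(f,f'\in T),\qquad (Cf)_\nu:=c_\nu f_\nu .
$$

The integer-valued perturbations form a lattice in each $X_\nu$. In the basis $1_x-1_{x_0}$, its Gram matrix is $\mathrm{diag}(1/b_\nu(x))_{x\neq x_0}+\mathbf 1\mathbf 1^T/b_\nu(x_0)$, whose determinant is $\prod_{x\in S_\nu}b_\nu(x)^{-1}$. The dual lattice consists of the functions $g-\mathrm E_{b_\nu}g$ with $g$ integer-valued. Direct sums give lattices $X_{\mathbb Z}\subset X$ and $W_{\mathbb Z}\subset W$, and the dual lattice $W^*_{\mathbb Z}$. We have $\partial X_{\mathbb Z}\subset W_{\mathbb Z}$, and the Gram determinants satisfy
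$$
\mathrm{Gram}(X_{\mathbb Z})\,\mathrm{Gram}(W_{\mathbb Z}^*)=\Pi(b)^{-1}.\tag{1}
$$
We always compute $\det\nabla^2F$ in a $\mathbb Z$-basis of $T\cap X_{\mathbb Z}$. Empty determinants equal $1$.

We call $\Gamma:=\ker\partial^*$ the *gauge space*, and set
$$
r:=\dim\Gamma,\qquad \tau:=\big|(W_{\mathbb Z}/\partial X_{\mathbb Z})_{\rm tors}\big|,\qquad R:=\mathrm{Gram}(\Gamma\cap W^*_{\mathbb Z}).
$$
These quantities can be read from the supports and the $b_i$. For an abelian group $A$, the group $\mathcal G(A):=\mathrm{Hom}(W_{\mathbb Z}/\partial X_{\mathbb Z},A)$ consists of the families $g_{\alpha i}:S_i\to A$, each taken modulo constants, such that
$$
\sum_{i\in\alpha}g_{\alpha i}(x_i)\text{ is constant on }S_\alpha,\qquad\sum_{\alpha\ni i}g_{\alpha i}\text{ is constant on }S_i .\tag{2}
$$
Thus $\mathcal G(\mathbb Z)=\Gamma\cap W_{\mathbb Z}^*$, and $|\mathcal G(\mathbb Z/m)|=m^r\tau$ whenever $\tau$ divides $m$.

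If $S_\alpha=\prod_{i\in\alpha}S_i$ for all $\alpha$, then $r=0$ and $\tau=R=1$. Indeed, consider the perturbations $1_x-1_{x'}$ of $b_\alpha$ in which $x$ and $x'$ differ in one coordinate. Their images under $\partial$ generate $W_{\mathbb Z}$.

## 3 Zeta function and the Hessian on a face

### 3.1 Zeta function and a bordered determinant

A *closed geodesic* of length $\ell$ is a sequence $(i_1,\alpha_1,\dots,i_\ell,\alpha_\ell)$, with indices modulo $\ell$, in which $i_k$ and $i_{k+1}$ are distinct elements of $\alpha_k$, and $\alpha_k\ne\alpha_{k+1}$. A *prime cycle* is a rotation class of closed geodesics that are not repetitions of a shorter one.

Take linear maps $u^\alpha_{j\to i}:X_j\to X_i$ for distinct $i,j\in\alpha$ as weights. The zeta function of [4], which extends the edge zeta function of [14], is
$$
\zeta:=\prod_{\mathfrak p\text{ prime}}\det(I-\pi(\mathfrak p))^{-1},\qquad \pi(\mathfrak p):=u^{\alpha_\ell}_{i_\ell\to i_1}\cdots u^{\alpha_1}_{i_1\to i_2}.
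$$
Define two operators on $W$ by
$$
(\mathcal Ug)_{\alpha i}:=\sum_{j\in\alpha\setminus i}u^\alpha_{j\to i}\,g_{\alpha j},\qquad(\mathcal Ng)_{\alpha i}:=\sum_{\beta\ni i,\ \beta\ne\alpha}g_{\beta i}.
$$
We call any $\mathcal U$ of this form a *weight operator*, and write $\zeta=\zeta(\mathcal U)$.

**Theorem 1** ([4], Theorem 6). *For sufficiently small weights, $\zeta(\mathcal U)^{-1}=\det(I-\mathcal U\mathcal N)$.*

We therefore regard $\zeta^{-1}$ as a polynomial in the weights. The point $b$ determines the weights
$$
u^\alpha_{j\to i}\,g:=\mathrm E_{b_\alpha}[g(x_j)\mid x_i],\tag{3}
$$
whose weight operator we denote by $\mathcal K$. It is symmetric.

The Ihara–Bass type formulas of [3, 4] invert $I+\mathcal K$, which may be singular on the boundary. The following variant of Bass's block elimination [15] uses no inverse.

**Theorem 2.** *For an operator $\mathcal E$ on $W$, define an operator on $X\oplus W$ by*
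$$
\mathcal H(\mathcal E):=\begin{pmatrix}C&\partial^*\\ \partial&-\mathcal E\end{pmatrix}.
$$
*Then $\det\mathcal H(\mathcal E)=(-1)^{\dim W}\det(I-(\mathcal K+\mathcal E)\mathcal N)$. Moreover, $(f,g)\mapsto g$ is an isomorphism from $\ker\mathcal H(0)$ onto $\ker(I-\mathcal N\mathcal K)$.*

*Proof.* Split $X$ into its factor part and its variable part, and write $\partial=(P,\,-J)$. Directly from the definitions,
$$
PP^*=I+\mathcal K,\qquad JJ^*=I+\mathcal N,\qquad J^*J=D:=\mathrm{diag}(d_i).\tag{4}
$$
Put $\mathcal U=\mathcal K+\mathcal E$. Subtract $P$ times the first block row from the third. Then subtract $J^*$ times the third from the second, and finally add $J$ times the second to the third. The result is
$$
\begin{pmatrix}I&0&P^*\\0&I-D&-J^*\\P&-J&-\mathcal E\end{pmatrix}\longrightarrow
\begin{pmatrix}I&0&P^*\\0&I&J^*\mathcal U\\0&0&-(I-\mathcal N\mathcal U)\end{pmatrix}.
$$
These operations preserve the determinant and the kernel, and $\det(I-\mathcal N\mathcal U)=\det(I-\mathcal U\mathcal N)$. ∎

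Since $\Gamma=\ker P^*\cap\ker J^*$, equation (4) also gives
$$
\mathcal Kg=\mathcal Ng=-g\qquad(g\in\Gamma).\tag{5}
$$

### 3.2 Main formula

Let $t=\dim T$, and let $s$ be the nullity of $\nabla^2F$ on $T$. Choose a real basis $f_1,\dots,f_t$ of $T$ with the same Gram determinant as $T\cap X_{\mathbb Z}$, such that $f_1,\dots,f_s$ span the null space. Let $g_1,\dots,g_r$ be a $\mathbb Z$-basis of $\Gamma\cap W^*_{\mathbb Z}$. For $k\le s$, the vector $Cf_k$ is orthogonal to $\ker\partial$, so we can choose $g_{r+k}\in W$ with $Cf_k+\partial^*g_{r+k}=0$. Put
$$
{\det}'\,\nabla^2F:=\det\big(\nabla^2F(f_k,f_l)\big)_{s<k,l\le t}\ne0,\qquad
R(\mathcal E):=\det\big(\langle g_k,\mathcal Eg_l\rangle\big)_{1\le k,l\le r+s}.
$$

**Theorem 3 (Main formula).** *At every point $b\in\bar L$, the polynomial $\zeta^{-1}$ vanishes at $\mathcal K$ to order exactly $r+s$, and $r+s=\dim\ker(I-\mathcal K\mathcal N)$. For every weight operator $\mathcal E$,*
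$$
\zeta(\mathcal K+\epsilon\mathcal E)^{-1}=(-1)^s\,\epsilon^{r+s}\,\tau^2\,R(\mathcal E)\,{\det}'(\nabla^2F)\,\Pi(b)+O(\epsilon^{r+s+1}).\tag{6}
$$
*In particular,*
$$
\xi(b):=\lim_{z\to1}\frac{\zeta(z\mathcal K)^{-1}}{(1-z)^r}=\tau^2\,R\,\det(\nabla^2F)\,\Pi(b).\tag{7}
$$

*Proof.* **Step 1: an adapted basis.** Let $\rho$ be the rank of $\partial$, so that $\dim W=\rho+r$. By the Smith normal form, there are $a_1,\dots,a_\rho$ completing a $\mathbb Z$-basis of $T\cap X_{\mathbb Z}$ to one of $X_{\mathbb Z}$, and a $\mathbb Z$-basis $w_1,\dots,w_{\rho+r}$ of $W_{\mathbb Z}$, such that
$$
\partial a_k=n_kw_k,\qquad n_1\cdots n_\rho=\tau .
$$
Let $(w_k^*)$ be the dual basis. Its last $r$ vectors form a $\mathbb Z$-basis of $\Gamma\cap W_{\mathbb Z}^*$. Hence $w_1^*,\dots,w_\rho^*,g_1,\dots,g_r$ is a $\mathbb Z$-basis of $W^*_{\mathbb Z}$. Consider the following basis of $X\oplus W$, in four groups:

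1. $(0,g_k)$ for $k\le r$, and $(f_k,g_{r+k})$ for $k\le s$;
2. $(f_k,0)$ for $s<k\le t$;
3. $(a_k,0)$ for $k\le\rho$;
4. $(0,w_k^*)$ for $k\le\rho$.

Replacing $(f_k,g_{r+k})$ by $(f_k,0)$ is a unipotent change of basis. By (1), the Gram determinant of this basis is therefore $\Pi(b)^{-1}$.

**Step 2: the leading term.** In this basis, the matrix of the form $\langle\cdot,\mathcal H(\epsilon\mathcal E)\,\cdot\rangle$ has determinant $\Pi(b)^{-1}\det\mathcal H(\epsilon\mathcal E)$. The first group lies in the kernel of the symmetric operator $\mathcal H(0)$. Its diagonal block is thus $-\epsilon(\langle g_k,\mathcal Eg_l\rangle)$, and all other entries in its rows and columns are $O(\epsilon)$. On the remaining three groups the matrix is
$$
\begin{pmatrix}(\nabla^2F(f_k,f_l))_{k,l>s}&*&0\\ *&*&\Delta\\0&\Delta&0\end{pmatrix}+O(\epsilon),\qquad\Delta=\mathrm{diag}(n_k).
$$
At $\epsilon=0$ this block has determinant $(-1)^\rho\tau^2\det'\nabla^2F\neq0$. Consequently
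$$
\Pi(b)^{-1}\det\mathcal H(\epsilon\mathcal E)=(-\epsilon)^{r+s}R(\mathcal E)\,(-1)^\rho\tau^2\,{\det}'\,\nabla^2F+O(\epsilon^{r+s+1}),
$$
and Theorem 2 gives (6).

Take $\mathcal E=-\mathcal K$ and $\epsilon=1-z$. If $s=0$, then $R(-\mathcal K)=R$ by (5), which proves (7). If $s>0$, both sides of (7) vanish.

The nonsingularity of the displayed block also shows that the first group is a basis of $\ker\mathcal H(0)$. By Theorem 2, $g_1,\dots,g_{r+s}$ is a basis of $Y:=\ker(I-\mathcal N\mathcal K)$. Transposing gives $\dim\ker(I-\mathcal K\mathcal N)=r+s$.

**Step 3: the order is exact.** We need a weight operator with $R(\mathcal E)\ne0$. This requires an argument, because weight operators have zero diagonal blocks.

Suppose that the form $\langle\cdot,\mathcal E\,\cdot\rangle$ is degenerate on $Y$ for every symmetric weight operator $\mathcal E$. Among these operators, those for which the form has maximal rank are dense. Take such an $\mathcal E_0$, and a unit vector $g\in Y$ in the null space of its form. Then $\langle g,\mathcal Eg\rangle=0$ for all symmetric weight operators $\mathcal E$, since otherwise $\mathcal E_0+\epsilon\mathcal E$ would have larger rank for small $\epsilon\neq0$. Let $\mathcal E_0\to-\mathcal K$ and pass to a subsequence. Using (5), we obtain a unit vector $g\in Y$ such that
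$$
\langle g,\mathcal Eg\rangle=0\text{ for all symmetric weight operators }\mathcal E,\qquad g\perp\Gamma .
$$

The weights $u^\alpha_{j\to i}=\langle g_{\alpha j},\cdot\rangle\, g_{\alpha i}$ give $\sum_\alpha\sum_{i\ne j}\|g_{\alpha i}\|^2\|g_{\alpha j}\|^2=0$. So at each factor at most one $g_{\alpha i}$ is nonzero. Choose $f$ with $(f,g)\in\ker\mathcal H(0)$. Its components satisfy
$$
f_\alpha=-\sum_{i\in\alpha}g_{\alpha i},\qquad(1-d_i)f_i=\sum_{\alpha\ni i}g_{\alpha i},\qquad\mathrm E_{b_\alpha}[f_\alpha\mid x_i]=f_i .
$$
If $g_{\alpha i}\ne0$, the first and third equations give $f_\alpha=f_i=-g_{\alpha i}$. In particular, some $f_i$ is nonzero.

Let $j\in V$ maximize $\|f_j\|$. Each $g_{\alpha j}$ is $0$ or $-f_j$, so the second equation yields exactly one $\alpha\ni j$ with $g_{\alpha j}=0$. Since $f_j\neq0$, we have $f_\alpha\ne0$. Hence $g_{\alpha i}\neq0$ for a unique $i\in\alpha\setminus j$, and
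$$
\|f_j\|\le\|f_\alpha\|=\|f_i\|\le\|f_j\| .
$$
Thus $i$ is also a maximizer. Since $f_j$ is an orthogonal projection of $f_\alpha$ with the same norm, $f_j(x_j)=f_i(x_i)$ on $S_\alpha$.

Iterating $j\mapsto i$ leads to a cycle of distinct variables $j_1,\dots,j_\ell$, with $\ell\ge2$, and factors $\alpha_k\ni j_k,j_{k+1}$. These factors are distinct, because $\alpha_k$ determines $j_{k+1}$. Define
$$
\gamma_{\alpha_kj_{k+1}}=f_{j_{k+1}},\qquad \gamma_{\alpha_kj_k}=-f_{j_k},
$$
with all other components zero. Then $\gamma\in\Gamma$, but $\langle g,\gamma\rangle=-\sum_k\|f_{j_k}\|^2\ne0$. This contradicts $g\perp\Gamma$. ∎

**Example 1.** Take $\pm1$ variables on a connected graph with $N$ vertices and $M$ edges, with means $m_i$ and correlations $\chi_{ij}$. At an interior point, (3) gives $u_{i\to j}=(\chi_{ij}-m_im_j)/(1-m_j^2)$ in the bases $x_i-m_i$. An integer perturbation changes $m_i$ by a multiple of $2$. With the $m_i$ fixed, it changes $\chi_{ij}$ by a multiple of $4$. Our determinant is therefore $2^{2N+4M}$ times the determinant in the coordinates $(m,\chi)$, and (7) is exactly Theorem 3 of [3].

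**Example 2.** On the same graph, take the boundary point $m_i=0$, $\chi_{ij}=1$. All weights equal $1$, so $\zeta(z\mathcal K)$ is the Ihara zeta function. The map $\partial$ is the coboundary operator of the subdivided graph. Hence $\tau=1$, $r=M-N+1$, and $\mathcal G(\mathbb Z)$ is the lattice of integral flows, with each original edge having squared length $1/2$.

With unit lengths, the Gram determinant of this lattice is the number $\kappa$ of spanning trees [16]. So $R=2^{-r}\kappa$. Moreover $t=1$, $\det\nabla^2F=4(N-M)$ and $\Pi(b)=4^{r-1}$. Formula (7) becomes
$$
\xi(b)=-2^{M-N+1}(M-N)\,\kappa ,
$$
which is Hashimoto's theorem [5]. Its factor $N-M$ thus comes from the Hessian of the Bethe free energy on a one-dimensional face.

## 4 Application to positive definiteness and stability

The condition of [3, 4] for positive definiteness is that $\mathcal K\mathcal N$ has no eigenvalue in $[1,\infty)$. By (5), this never holds when $r>0$. Theorem 3 shows how much of the eigenvalue $1$ can be ignored.

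**Theorem 4.** *Let $b\in\bar L$. If $\mathcal K\mathcal N$ has no eigenvalue in $(1,\infty)$, then $\nabla^2F$ is positive semidefinite along the face of $b$. If also $\ker(I-\mathcal K\mathcal N)=\Gamma$, it is positive definite.*

*Proof.* We use the interpolation of [3]. For $0\le z<1$, put $b_i^z=b_i$ and $b^z_\alpha=zb_\alpha+(1-z)\prod_{i\in\alpha}b_i$. These points have the same product supports, and their weight operators are $z\mathcal K$. By (7), their Hessians are nonsingular.

At $z=0$, Bessel's inequality gives $\|f_\alpha\|^2\ge\sum_{i\in\alpha}\|f_i\|^2$ for every tangent vector. Hence
$$
\nabla^2F(f,f)=\sum_\alpha\Big(\|f_\alpha\|^2-\sum_{i\in\alpha}\|f_i\|^2\Big)+\sum_i\|f_i\|^2>0\qquad(f\neq0).
$$
By continuity, the Hessian at $b^z$ is positive definite for all $z\in[0,1)$.

For a perturbation $v$ tangent to the face of $b$, the value $\sum_\nu c_\nu\sum_{x\in S_\nu} v_\nu(x)^2/b^z_\nu(x)$ converges to its value at $b$ as $z\to1$. This proves the first assertion. Under the additional hypothesis, Theorem 3 gives $s=0$. ∎

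Now consider the LBP update
$$
\mu^{\rm new}_{\alpha\to i}(x_i)\propto\sum_{x_{\alpha\setminus i}}\psi_\alpha(x_\alpha)\prod_{j\in\alpha\setminus i}\ \prod_{\beta\ni j,\ \beta\ne\alpha}\mu_{\beta\to j}(x_j),
$$
and a fixed point with positive messages. Its beliefs $b$ form a stationary point of $F$ in the relative interior of $L_\psi$ [2]. Differentiating the update with respect to the logarithms of the messages, modulo constants, gives the linearization $\mathcal K\mathcal N$. By (5), it fixes $\Gamma$ pointwise. Theorem 4 therefore gives the following form of Heskes's theorem [17].

**Corollary 1.** *If all eigenvalues of the linearization on $W/\Gamma$ have real part less than $1$, then $b$ is a strict local minimum of $F$ on $L_\psi$.*

## 5 Application to the mean partition function of graph covers

A random $n$-cover $\sigma$ is given by independent uniform permutations $\sigma_{\alpha i}$ of $\{1,\dots,n\}$. It has $n$ copies of each node, and the copy $(\alpha,k)$ is joined to $(i,\sigma_{\alpha i}(k))$. Let $Z_n$ be its partition function.

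The *type* of a configuration is the point $q\in\bar L$ formed by its empirical distributions over the copies of each node. Following Vontobel [18],
$$
\mathbb EZ_n=\sum_{q\in L_\psi,\ nq\text{ integral}}\ \prod_\alpha\prod_{x_\alpha}\psi_\alpha(x_\alpha)^{nq_\alpha(x_\alpha)}\prod_\nu\binom{n}{nq_\nu}^{c_\nu}.\tag{8}
$$
Indeed, values can be assigned to all copies of all nodes in $\prod_\nu\binom n{nq_\nu}$ ways, and $\sigma_{\alpha i}$ respects them with probability $\binom n{nq_i}^{-1}$. All limits below run over those $n$ for which this sum is nonempty. For other $n$ we have $Z_n=0$.

We call $\psi$ *regular at $b$* if $b$ is the unique minimizer of $F$ on $L_\psi$, lies in the relative interior of $L_\psi$, and has a nonsingular Hessian. In this case $L_\psi$ is the face of $b$.

**Theorem 5.** *If $\psi$ is regular at $b$, then $\xi(b)>0$ and*
$$
\mathbb EZ_n\sim\tau\,(2\pi n)^{r/2}\sqrt{R/\xi(b)}\;e^{-nF(b)} .
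$$

*Proof.* The sum (8) has polynomially many terms, each at most $n^{O(1)}e^{-nF(q)}$. Types outside a fixed neighborhood of $b$ therefore contribute $O(e^{-n(F(b)+c)})$ for some $c>0$.

We have $\sum_\nu c_\nu(|S_\nu|-1)=\dim X-\dim W=t-r$. By Stirling's formula, the terms near $b$ are uniformly
$$
(1+o(1))\,(2\pi n)^{(r-t)/2}\,\Pi(q)^{-1/2}e^{-nF(q)} .
$$
The types near $b$ run over a translate of $n^{-1}(T\cap X_{\mathbb Z})$, and the Hessian is positive definite. By Laplace's method, the sum of $e^{-n(F(q)-F(b))}$ over these types is asymptotic to $(2\pi n)^{t/2}(\det\nabla^2F)^{-1/2}$. Thus
$$
\mathbb EZ_n\sim(2\pi n)^{r/2}\big(\Pi(b)\det\nabla^2F\big)^{-1/2}e^{-nF(b)},
$$
and (7) completes the proof. ∎

For positive $\psi$, this is the formula of [6, Lemma 16]. The next examples show that the new factors are needed when $\psi$ has zeros. In both, the variables $x_e\in\{0,1\}$ sit on the edges of a graph, and the factors sit on its vertices.

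**Example 3.** Count the even subgraphs of a connected graph with $N$ vertices, $M$ edges and minimum degree at least $3$. This model is regular at the uniform $b$; see the end of Section 6. The variables at a vertex are pairwise independent, so $\mathcal K=0$ and $\zeta=1$. The solutions of (2) are $g_{ve}(x)=ax$ with $2a=0$. Thus $r=0$, $\tau=2$, and $\mathbb EZ_n\sim2\cdot2^{n(M-N)}$. This is exactly the number of even subgraphs of a connected cover.

**Example 4.** Count the perfect matchings of the graph with two vertices and three parallel edges. This model is regular at the uniform $b$, with $e^{-F(b)}=4/3$ [12, Lemma 3.2]. Here $r=\tau=1$, $R=6\cdot\frac29$ and $\zeta(z\mathcal K)^{-1}=(1-z^2)(1-z^2/4)^2$. So $\zeta(\mathcal K)^{-1}=0$, although the Hessian is positive definite. Theorem 5 gives
$$
\mathbb EZ_n\sim\frac{8\sqrt{\pi n}}{3\sqrt3}\Big(\frac43\Big)^n,
$$
in agreement with [12, Example 3.8]. The lattice index used for matchings in [12, Lemma 3.3] is a precursor of $\tau$.

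## 6 Application to the limit distribution on graph covers

The square $Z_n^2$ is the partition function, on the same cover, of the *doubled model* $(\psi\otimes\psi)_\alpha(x,y)=\psi_\alpha(x)\psi_\alpha(y)$. Let $\mathcal K^\otimes$ be the weight operator with spaces $X_i\otimes X_i$ and weights $u\otimes u$, where $u$ is given by (3).

Let $\mathfrak c$ range over the classes of closed geodesics, prime or not, under rotation and reversal. If $\mathfrak c$ consists of $|\mathfrak c|$ sequences of length $\ell(\mathfrak c)$, put
$$
\lambda_{\mathfrak c}:=\frac{|\mathfrak c|}{2\ell(\mathfrak c)},\qquad\delta_{\mathfrak c}:=\mathrm{tr}\,\pi(\mathfrak c).
$$
The trace is well defined because reversal replaces $\pi$ by its adjoint.

**Theorem 6.** *Suppose that $\psi$ is regular at $b$ and $\psi\otimes\psi$ is regular at $b\otimes b$. Then*
$$
\frac{\mathbb EZ_n^2}{(\mathbb EZ_n)^2}\longrightarrow\zeta(\mathcal K^\otimes)^{1/2}=\exp\Big(\sum_{\mathfrak c}\lambda_{\mathfrak c}\delta_{\mathfrak c}^2\Big)<\infty,
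\qquad
\frac{Z_n}{\mathbb EZ_n}\xrightarrow{\ d\ }\prod_{\mathfrak c}(1+\delta_{\mathfrak c})^{P_{\mathfrak c}}e^{-\lambda_{\mathfrak c}\delta_{\mathfrak c}} .
$$
*Here the $P_{\mathfrak c}$ are independent Poisson variables with means $\lambda_{\mathfrak c}$, the product is ordered by length, and $0^0=1$.*

By Theorem 5, any additional gauge transformation of the doubled model would multiply the second moment by an integer or by a power of $n$. Cycles could not explain such a factor. The first of the following two lemmas excludes this possibility. Both are proved in the supplementary material.

**Lemma 1.** *Under the hypotheses of Theorem 6, let $g_{\alpha i}:S_i\times S_i\to A$ satisfy (2) for $b\otimes b$, where $A$ is any abelian group. Then each $g_{\alpha i}(x,y)$ has the form $g'_{\alpha i}(x)+g''_{\alpha i}(y)$.*

The *planted law* $\mathbb P^*$ gives a pair $(\sigma,x)$ probability proportional to the weight of $x$ on $\sigma$. Under it, $\sigma$ has density $Z_n/\mathbb EZ_n$ with respect to the uniform law $\mathbb P$. Let $N_{\mathfrak c}$ be the number of cycles of the cover that project to $\mathfrak c$.

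**Lemma 2.** *If $\psi$ is regular at $b$, any finitely many $N_{\mathfrak c}$ converge jointly in law to independent Poisson variables. Their means are $\lambda_{\mathfrak c}$ under $\mathbb P$, and $\lambda_{\mathfrak c}(1+\delta_{\mathfrak c})$ under $\mathbb P^*$.*

*Proof of Theorem 6.* A subscript $2$ marks the quantities of $b\otimes b$. In Lemma 1, fixing $y$ or $x$ shows that $g'$ and $g''$ satisfy (2). They are unique modulo constants, so $\mathcal G_2(A)=\mathcal G(A)\oplus\mathcal G(A)$. For $A=\mathbb Z$ this sum is orthogonal, which gives $r_2=2r$ and $R_2=R^2$. Taking $A=\mathbb Z/\tau\tau_2$ then gives $\tau_2=\tau^2$.

The mean-zero functions on $S_i\times S_i$ decompose as $X_i\oplus X_i\oplus(X_i\otimes X_i)$, and the weights as $u\oplus u\oplus(u\otimes u)$. Hence $\xi_2=\xi^2\,\zeta(\mathcal K^\otimes)^{-1}$. Put $Y_n=Z_n/\mathbb EZ_n$. Theorem 5, applied to both models, gives
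$$
\mathbb EY_n^2\to\zeta(\mathcal K^\otimes)^{1/2}<\infty .\tag{9}
$$

We now use the conditioning argument of [7, 8]. Let $Y_{n,m}$ be the conditional expectation of $Y_n$ given the $N_{\mathfrak c}$ with $\ell(\mathfrak c)\le m$. On the event that these counts take given values, $Y_{n,m}$ is the ratio of the $\mathbb P^*$- and $\mathbb P$-probabilities of that event. By Lemma 2, $Y_{n,m}$ converges in law to
$$
\Omega_m:=\prod_{\ell(\mathfrak c)\le m}(1+\delta_{\mathfrak c})^{P_{\mathfrak c}}e^{-\lambda_{\mathfrak c}\delta_{\mathfrak c}} .
$$
Jensen's inequality and Fatou's lemma give
$$
\lim_n\mathbb EY_n^2\ \ge\ \liminf_n\mathbb EY_{n,m}^2\ \ge\ \mathbb E\Omega_m^2=\exp\Big(\sum_{\ell(\mathfrak c)\le m}\lambda_{\mathfrak c}\delta_{\mathfrak c}^2\Big).\tag{10}
$$
In particular, $\sum_{\mathfrak c}\lambda_{\mathfrak c}\delta_{\mathfrak c}^2<\infty$.

Since $\mathrm{tr}(\pi\otimes\pi)=(\mathrm{tr}\,\pi)^2$, for small $z$ we have
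$$
\det(I-z\mathcal K^\otimes\mathcal N)=\exp\Big(-\sum_{\ell\geq1}\frac{z^\ell}{\ell}\,\mathrm{tr}\big[(\mathcal K^\otimes\mathcal N)^\ell\big]\Big)=\exp\Big(-2\sum_{\mathfrak c}\lambda_{\mathfrak c}\delta_{\mathfrak c}^2z^{\ell(\mathfrak c)}\Big).
$$
The last series converges uniformly on $|z|\le1$, so the identity extends to $z=1$. Together with (9), this proves the first assertion.

By (10), it follows that $\limsup_n\mathbb E(Y_n-Y_{n,m})^2\to0$ as $m\to\infty$. Also, $(\Omega_m)$ is a martingale bounded in $L^2$, so it converges almost surely. These two facts give the second assertion. ∎

The hypotheses can sometimes be checked one factor at a time, using the standard tensorization of entropy inequalities. Write $KL$ for the Kullback–Leibler divergence.

**Corollary 2.** *Let $b$ be a stationary point of $F$ in the relative interior of $L_\psi$. Suppose there is $\omega<1$ such that, for every $\alpha$ and every distribution $q$ on $S_\alpha$,*
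$$
\sum_{i\in\alpha}(1-d_i^{-1})\,KL(q_i\|b_i)\le\omega\,KL(q\|b_\alpha).\tag{11}
$$
*Then the conclusions of Theorems 5 and 6 hold.*

*Proof.* The function $F(q)-\sum_\nu c_\nu KL(q_\nu\|b_\nu)$ is linear in $q$, and stationarity makes it constant on $L_\psi$. Hence (11) gives
$$
F(q)-F(b)\ge(1-\omega)\sum_\alpha KL(q_\alpha\|b_\alpha),
$$
so $\psi$ is regular at $b$.

Both marginals of a point of $L_{\psi\otimes\psi}$ lie in $L_\psi$. Therefore $b\otimes b$ has maximal supports, and lies in the relative interior. Its linear function is the sum of those of the two marginals, so it is again constant.

It remains to check (11) for $b\otimes b$. Given a law $q$ of $(x,y)\in S_\alpha\times S_\alpha$, let $q'$ be the law of $y$, and $q^y$ the conditional law of $x$. The chain rule and convexity give
$$
KL(q\|b_\alpha\otimes b_\alpha)=KL(q'\|b_\alpha)+\mathrm E_yKL(q^y\|b_\alpha),
$$
$$
KL(q_i\|b_i\otimes b_i)\le KL(q'_i\|b_i)+\mathrm E_yKL(q^y_i\|b_i).
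$$
Now apply (11) to $q'$ and to each $q^y$. ∎

In Example 3, any $d-1$ of the $d$ variables at a vertex are independent under $b$. Superadditivity of divergence from a product measure then gives (11) with $\omega=3/4$, because $d/(2(d-1))\le3/4$.

## 7 Concluding remarks

Theorem 3 determines the order and the leading term of the reciprocal zeta function at every pseudomarginal. The order has two sources: gauge symmetry of the supports, and degeneracy of the Hessian. Hashimoto's theorem is often compared with the analytic class number formula. Formula (7) carries that comparison to all factor graphs with finite alphabets.

The main formula needs no hypothesis on $b$, but the applications to covers do. Theorem 6 does not solve the second moment optimization, and Theorem 5 does not treat a minimizer that is degenerate or lies on a proper face of $L_\psi$. We leave the cover asymptotics at such minimizers open.

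## Supplementary material

### A Proof of Lemma 1

Fix $i\in\alpha$, and put $g=g_{\alpha i}$ and $k=|S_i|+1$. A configuration $x$ of positive weight on a cover $\sigma$ has its type in $L_\psi$, so all its local values lie in the sets $S_\nu$. Its *pattern* is
$$
p=\big(x_{(i,\sigma_{\alpha i}(j))}\big)_{j\le k}\in S_i^k .
$$
Call $\sigma$ *full* if every element of $S_i^k$ is the pattern of some configuration of positive weight. For a transposition $\theta$ of $\{1,\dots,k\}$, let $\sigma^\theta$ be the cover obtained by replacing $\sigma_{\alpha i}$ with $\sigma_{\alpha i}\circ\theta$.

**Step 1: it suffices to find $\sigma$ and $\theta=(j\ l)$ such that $\sigma$ and $\sigma^\theta$ are both full.** Take configurations $x$ on $\sigma$ and $y$ on $\sigma^\theta$, of positive weight, with patterns $p$ and $p'$. Each copy of a factor sees one tuple of $x$ through $\sigma$, and one tuple of $y$ through $\sigma^\theta$.

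Sum the first expression in (2) over all factor copies, evaluated at these pairs of tuples. Subtract the second expression in (2), summed over all variable copies and evaluated at the values of $(x,y)$ there. The result does not depend on $x$ and $y$. All terms cancel except those on the two exchanged edges, so
$$
g(p_j,p'_j)+g(p_l,p'_l)-g(p_j,p'_l)-g(p_l,p'_j)=\text{const}.
$$
By fullness this holds for all $p,p'\in S_i^k$. Fixing $p_l$ and $p'_l$ shows that $g$ has the required form.

**Step 2: $\mathbb P^*(\sigma\text{ is full})\to1$.** We first use a standard planting estimate, as in [19]. Let $B_n$ be the total weight of the pairs of configurations whose joint type lies outside a fixed neighborhood of $b\otimes b$. The doubled free energy has its unique minimum, equal to $2F(b)$, at $b\otimes b$. By (8) and Theorem 5, there is $c>0$ with $\mathbb EB_n\le e^{-2cn}(\mathbb EZ_n)^2$ for large $n$.

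Split according to whether $Z_n\le e^{-cn}\mathbb EZ_n$. This event has $\mathbb P^*$-probability at most $e^{-cn}$, and $B_n\le Z_n^2$. Therefore
$$
\mathbb E^*\Big[\frac{B_n}{Z_n^2}\Big]\le e^{-cn}+\frac{e^{cn}\,\mathbb EB_n}{(\mathbb EZ_n)^2}\le2e^{-cn}.
$$

Draw $\sigma$ from $\mathbb P^*$, and draw $x,y$ independently from its Gibbs distribution $\mu_\sigma$. The estimate shows that their joint type tends to $b\otimes b$ in probability. The law of $(\sigma,x,y)$ is invariant under relabelling the copies of $\alpha$. Given the joint type, the pairs $(p_j,p'_j)_{j\le k}$ are therefore a sample without replacement from the $n$ pairs of values at the copies of $i$. They converge in law to independent samples from $b_i\otimes b_i$.

Consequently, for each $a\in S_i^k$,
$$
\mathbb E^*\big[\mu_\sigma(p=a)\big]\to\prod_jb_i(a_j),\qquad\mathbb E^*\big[\mu_\sigma(p=a)^2\big]\to\prod_jb_i(a_j)^2 .
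$$
Thus $\mu_\sigma(p=a)$ converges in probability to a positive number. There are finitely many $a$, which proves the claim.

**Step 3: an exchange preserving the planted law.** Draw $(\sigma,x)$ from $\mathbb P^*$. Since $k>|S_i|$, the pattern of $x$ has two equal entries. Let $\theta$ exchange the lexicographically first such pair of positions.

The map $(\sigma,x)\mapsto(\sigma^\theta,x)$ preserves both the pattern and the weight. It is therefore an involution preserving $\mathbb P^*$. By Step 2, both $\sigma$ and $\sigma^\theta$ are full with probability tending to one. Step 1 completes the proof. ∎

### B Proof of Lemma 2

Under $\mathbb P^*$, condition on the values seen by all copies of all nodes. By the proof of Theorem 5, their type $q$ tends to $b$ in probability. Given these values, the $\sigma_{\alpha i}$ are independent and uniform among the bijections that respect them. For $q$ near $b$, consider a bounded set of prescribed edges compatible with such bijections. It is present with probability $1+O(1/n)$ times the product of $1/(nq_i(x))$ over its edges, where $x$ is the value on the edge.

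Fix a sequence $(i_1,\alpha_1,\dots,i_\ell,\alpha_\ell)$ in $\mathfrak c$. Write $q_{\alpha_k}(x_k,x_{k+1})$ for the marginal of $q_{\alpha_k}$ on $i_k,i_{k+1}$. The conditional expected number of closed lifts of this sequence with distinct nodes is
$$
\sum_{x_1,\dots,x_\ell}\prod_{k=1}^\ell\frac{nq_{i_k}(x_k)\cdot nq_{\alpha_k}(x_k,x_{k+1})}{nq_{i_k}(x_k)\cdot nq_{i_{k+1}}(x_{k+1})}+O(1/n)
\ \longrightarrow\ \sum_{x_1,\dots,x_\ell}\prod_{k=1}^\ell\frac{b_{\alpha_k}(x_k,x_{k+1})}{b_{i_{k+1}}(x_{k+1})}.
$$
The limit is the trace of the product of the conditional expectations (3), acting on all functions on $S_{i_1}$. The constants contribute $1$, and $X_{i_1}$ contributes $\delta_{\mathfrak c}$. Each cycle over $\mathfrak c$ arises from $2\ell/|\mathfrak c|$ such lifts. So the conditional mean of $N_{\mathfrak c}$ tends to $\lambda_{\mathfrak c}(1+\delta_{\mathfrak c})$.

A joint factorial moment counts tuples of distinct cycles. By the same calculation, tuples of disjoint cycles contribute the product of these limits. If two cycles in a tuple meet, the union of the tuple has more edges than nodes. Each edge has probability $O(1/n)$ and there are finitely many shapes, so these tuples contribute $O(1/n)$.

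The method of moments gives the Poisson limit conditionally along every sequence of types tending to $b$, and hence under $\mathbb P^*$. The statement for $\mathbb P$ is the special case in which every alphabet has one element. ∎
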